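# Exact Top-$K$ Decoding Without One Pass per Level: Matching Bounds over a Known Trie

Claude

*Autonomous unpublished manuscript*

## Abstract

To certify its exact top-$K$, a generative recommender has to evaluate every identifier prefix that outscores the $K$-th best item. If there are $W$ such prefixes and a model pass holds $M$ tokens, this takes at least $W/M$ passes. Decoders that descend the catalog trie level by level can pay a further pass for each of its $L$ levels. We determine how much of this sequential cost is necessary.

We give a deterministic decoder that certifies the exact top-$K$ in $O(W/M+\log(2+N/M))$ passes on every trie with $N$ prefixes, whatever its depth. It needs no draft and does not know $W$. Its precise bound depends on the size of the largest subtrie whose frontier grows slowly. For $M\ge L$ and $4L\le W\le N$, this bound is optimal up to a universal constant *on every individual trie*, in the worst case over black-box models whose scores are masked but not renormalized. This holds even against randomized decoders that may err and give no certificate. For renormalized scores, we prove the same lower bound for certifying decoders on tries in which every skeleton node has a single-item child.

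| Method | Passes of $M$ tokens | Exact |
|---|---|---|
| Beam search of width $M$ | $L$ | no |
| Feeding the whole trie | $\lceil N/M\rceil$ | yes |
| Best-first search, one level per pass | at most $W/M+L$ | yes |
| Block decoder (this paper) | $O\big(W/M+\log(2+N/M)\big)$ | yes |

**Table 1.** The block decoder removes the additive depth term. Theorem 1 gives its bound for each trie, and Theorem 2 gives the matching lower bound.

## 1 Introduction

Generative retrieval writes each item as a sequence of codes and ranks the items by the probability that an autoregressive model gives to their sequences (De Cao et al., 2021; Rajput et al., 2023). The valid sequences form a trie. The usual decoder, constrained beam search, calls the model once per level of that trie. Long identifiers are therefore slow to serve, and systems that want them often give up autoregressive scoring (Hou et al., 2025).

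Chaudhari (2026) asked whether the exact ranking of the autoregressive model can be kept without this sequential cost. The decoder of that paper, SIDECAR, scores a draft with tree attention and tests a certificate. When the test fails, it expands the prefixes that could still matter, and it finishes within $L$ passes if memory is unlimited. Under a memory budget, it plans for each open prefix how many levels to descend before it feeds everything below. The first way of resolving a prefix costs a pass per level, and the second can cost the whole trie. That paper proves no lower bound for general decoders, so it leaves the central question open: given the trie and the memory per pass, how many passes does the exact top-$K$ require?

We answer this question up to a constant factor, under the conditions stated below. Let $W$ be the number of prefixes whose score is at least that of the $K$-th best item. A decoder that knew these prefixes could feed them in $\lceil W/M\rceil$ passes. We show that not knowing them costs a constant factor and an additive logarithm of the trie size. The depth of the trie does not appear.

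The reason is that every tree can be cut into connected blocks with two properties. Each path crosses logarithmically many blocks, and the blocks that touch any rooted subtree are, in total, only a constant factor larger than that subtree, plus $M$ nodes. Best-first search over these blocks wastes few tokens and needs few passes. The blocks are computed before any request arrives.

We then show that this static form of speculation cannot be improved by more than a constant factor. Whenever our construction needs many layers of blocks, it exposes a large subtrie whose frontier grows slowly. In any such subtrie we hide an item among random decoys, so that no decoder finds it quickly. The resulting bound holds for each trie separately. It assumes that a pass can hold one identifier and that $4L\le W\le N$. It covers all tries under masked scores, and a class of tries with every skeleton shape under the renormalized scores of SIDECAR.

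Section 2 sets up the problem and states the main theorems. Section 3 builds the blocks, Section 4 turns them into a decoder and shows how a draft helps, and Section 5 explains the lower bound. All proofs are in Appendix A. The paper is theoretical and reports no experiments.

## 2 The problem and its optimum

In this section, we define passes and certificates. Then we introduce the parameter of the trie that governs the number of passes, and we state our main results.

**The trie and the scores.** Let $T$ be the rooted tree of prefixes that a decoder may have to feed. It has $N$ nodes, and at most $L$ nodes lie on any root-to-leaf path. Each item is attached to a node, and each leaf carries at least one item. The *options* of a node are its children and its items. The model assigns positive conditionals to the options of each node. The score $p$ of a node or an item is the product of the conditionals on its path.

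Two conventions are in use.

- With *masked* scores, inadmissible codes are removed after the softmax, so the conditionals at a node sum to at most one (e.g., Jhaveri et al., 2026). Here $T$ consists of all proper prefixes of the identifiers.
- With *renormalized* scores, they sum to exactly one. A prefix that holds a single item then needs no token (Chaudhari, 2026). Here $T$ is the *skeleton*, which consists of the branching prefixes and their ancestors.

A *rooted subtree* is a nonempty set of nodes that is closed under taking ancestors. Its *frontier* $\partial S$ is the set of nodes outside $S$ whose parent lies in $S$.

**Passes and certificates.** A pass feeds at most $M$ new nodes and reveals their conditionals. Tree attention allows a node to be fed in the same pass as its ancestors, so the only constraint is that the fed nodes form a rooted subtree. Let $s_K$ be the $K$-th best score among the items of fed nodes, or zero if there are fewer than $K$. The list is *certified* when no frontier node has a score above $s_K$. A certified list is an exact top-$K$, since scores do not increase along a path.

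Let $\tau$ be the $K$-th best score in the catalog, and let
$$H^*=\{v\in T: p(v)\ge\tau\}.$$
We call $|H^*|$ the *certificate size* of the request. Feeding $H^*$ certifies the list. Conversely, the list is never certified while a node of score above $\tau$ is unfed. Thus, up to ties, $H^*$ is exactly what every certifying decoder has to feed.

**Narrow subtrees.** A rooted subtree $C$ is *$\lambda$-narrow* if every rooted subtree $S\subseteq C$ satisfies
$$|\partial S\cap C|\le M+\lambda|S|. \tag{1}$$
In other words, however $C$ is explored, each token uncovers at most $\lambda$ of its nodes on average, after an allowance of $M$. Let $N_\lambda\le N$ be the size of the largest $\lambda$-narrow rooted subtree of $T$. With $\log^+x=\max(\log x,0)$, define
$$\Psi(T,M,W)=1+\min_{\lambda\in\{4,8,16,\dots\}}\left(\frac{\lambda W}{M}+\log^+_\lambda\frac{N_\lambda}{M}\right).$$
The parameter $\lambda$ is the number of tokens that the decoder is willing to spend per necessary token. The first term counts the passes that hold these tokens, and the second counts the passes that remain sequential.

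**Theorem 1 (upper bound).** *There is a deterministic decoder, with polynomial-time preprocessing of $(T,M)$, that certifies the exact top-$K$ within $36\,\Psi(T,M,W)$ passes on every request of certificate size at most $W$. This holds for all $T$, $M$, $K$ and $W$, under both conventions. The decoder is not given $W$ or a draft.*

For the lower bound, we allow a decoder to be randomized and tailored to $(T,M,W)$. It sees the model only through passes. A request consists of a model and a value of $K$.

**Theorem 2 (lower bound for each trie).** *Let $M\ge L$ and $4L\le W\le N$. Suppose that a decoder makes at most $R$ passes and that one of the following holds.*

*(i) For every request with masked scores and certificate size at most $W$, it returns an exact top-$K$ with probability at least $2/3$.*

*(ii) Every node of $T$ carries an item, and for every request with renormalized scores and certificate size at most $W$, its list is certified with probability at least $2/3$.*

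*Then $R\ge c\,\Psi(T,M,W)$, where $c>0$ is a universal constant.*

Part (i) already holds for $K=1$. The condition on $T$ in part (ii) says that every skeleton prefix has a child that holds a single item. Tries of this kind exist for every shape of the skeleton.

Hence, in this range, $\Psi$ is the optimal number of passes up to a constant factor. In case (i), neither randomization, nor knowledge of $W$, nor dropping the certificate saves more than that factor. Replacing $N_\lambda$ by $N$ gives a closed form.

**Corollary 1 (closed form).** *Let $x=\log_2(2+N/M)$. On every trie,*
$$\Psi=O\left(1+\frac WM+\frac{x}{\log_2(2+xM/W)}\right).$$
*If no node of $T$ has more than five children, then $\Psi$ has exactly this order.*

In particular, $O(\log N/\log\log N)$ passes suffice when the certificate fits into one pass, and $O(1/\varepsilon)$ passes suffice when $M\ge WN^{\varepsilon}$. On binary tries, under the hypotheses of Theorem 2, the order of the optimum depends on the trie only through its size. At the other extreme, applying (1) level by level gives $N_\lambda\le M(\lambda+1)^L$. Thus $\Psi=O(W/M+L)$, and shallow tries with large codebooks lose only a constant factor.

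## 3 Cutting the catalog trie into blocks

A *block* is a connected set of nodes, and its *top* is its node closest to the root. Large blocks save passes but contain nodes that the request may not need. The following lemma controls both effects.

**Lemma 1 (blocks).** *For every integer $\lambda\ge4$, one can partition $T$ into blocks in polynomial time so that:*

*(i) for every rooted subtree $H$, the blocks that meet $H$ have at most $M+\lambda|H|$ nodes in total;*

*(ii) the largest number $Y_\lambda$ of blocks on a root-to-leaf path satisfies*
$$Y_\lambda\le 2+\log^+_{\lambda/2}\frac{2N_\lambda}{M}.$$

**Paying for speculation.** To obtain (i), we let every node be paid for by an ancestor of the top of its block, and we let each node pay at most $\lambda$ times. The root may pay $M$ more times. If a block meets $H$, then all its payers lie in $H$.

Algorithm 1 finds the payers. Each node sends a ticket down from the root toward itself, and the nodes on the way keep the tickets of highest grade. A node that has to turn a ticket away must be fed earlier than the owner of that ticket. It therefore raises its own rank and looks for a new payer.

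**Algorithm 1 (ranks).** The root has capacity $M+\lambda$, and every other node has capacity $\lambda$.

1. Set $\rho(v)=0$ for all $v$. Every node issues a ticket of grade $0$, which is placed at the root.
2. While some node $v$ holds more tickets than its capacity:
   - Remove from $v$ a ticket of smallest grade. Let $i$ be its grade and $z$ its owner.
   - If $z=v$, destroy the ticket. Otherwise, give it to the child of $v$ on the path to $z$.
   - If $\rho(v)\le i$, set $\rho(v)=i+1$. Then $v$ issues a ticket of grade $i+1$, which is placed at the root.
3. Return the maximal connected sets of nodes of equal rank $\rho$.

**Why few ranks occur.** A node of positive rank is full of tickets whose grades are at least its rank minus one. Hence, the number of nodes grows geometrically as the rank falls. This remains true inside the smallest rooted subtree that contains the owners of all the tickets it holds. That subtree is $\lambda$-narrow, because each of its branches is there on account of a ticket held above it. Thus, the algorithm returns both the blocks and a witness that $N_\lambda$ is large. It never has to compute $N_\lambda$.

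## 4 Decoding with blocks

The decoder knows neither $\tau$ nor $W$. We first remove the need for $\tau$, then the need for $W$, and finally we let a draft shape the blocks.

**The block decoder.** A block is *ready* if it is not completely fed and its top is the root or has a fed parent. The score of the top of a ready block is known.

**Algorithm 2 (block decoder).** Until the list is certified, repeat:

1. Sort the ready blocks by decreasing score of their tops.
2. In this order, add their unfed nodes to the batch, parents first, until it has $M$ nodes or no ready block remains.
3. Run one pass on the batch.

**Proposition 1 (passes).** *Suppose that the blocks that meet $H^*$ have at most $B$ nodes in total, and that every path from the root within $H^*$ meets at most $Y$ blocks. From any initial fed set, Algorithm 2 certifies the list within $B/M+Y$ passes.*

With the blocks of Lemma 1, the number of passes is at most
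$$3+\frac{\lambda W}{M}+\log^+_{\lambda/2}\frac{2N_\lambda}{M}. \tag{2}$$
For example, take $N\le10^9$, $M=4096$ and $\lambda=16$. Every request with $W\le1024$ is then certified within 13 passes, however long the identifiers are.

**Choosing $\lambda$.** The decoder of Theorem 1 stores the partitions for $\lambda=4,8,16,\dots$, up to the first value that is at least $N$. For $r=1,2,4,\dots$, it picks the smallest $\lambda$ with $Y_\lambda\le r$ and runs Algorithm 2 for $3r$ passes.

**Effect of a draft.** Suppose that a positive distribution $q$ over the items is available, for instance from a stale or quantized model. Let $q(v)$ be the total draft probability of the items below $v$. We can then make the blocks deep where the draft expects the answer.

**Proposition 2 (drafts).** *Let $\lambda\ge2$ and $q_{\min}=\min_{v\in H^*}q(v)$. There is a partition, depending only on $(T,M,\lambda,q)$, with which Algorithm 2 certifies the list within*
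$$3+\frac{2\lambda|H^*|}{M}+\log^+_\lambda\frac{2L}{Mq_{\min}}$$
*passes.*

If the draft underestimates the nodes of $H^*$ by a factor of at most $\kappa$, then $q_{\min}\ge\tau/\kappa$. The error of the draft thus costs only $\log_\lambda\kappa$ passes, and the size of the catalog drops out. This does not contradict Theorem 2, which concerns decoders without advance information about the request.

## 5 Why no decoder can do better

Theorem 2 rests on a search problem without scores. An *explorer* feeds nodes under the same rules as a decoder. When it feeds a node, it learns which children of that node belong to a hidden rooted subtree $H$.

**Proposition 3 (a hard hidden subtree).** *Let $M\ge L$, let $\lambda\ge4$ and $R\ge1$ be integers, and put $b=2^{14}\lambda$. Suppose that $\log_b(N_\lambda/M)\ge22400R$. Then there are a random leaf $z^*$ of $T$ and a random rooted subtree $H\ni z^*$ such that:*

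*(i) in expectation, at most $RM/\lambda$ nodes of $H$ lie off the path to $z^*$;*

*(ii) every explorer, randomized or not, leaves $z^*$ unfed after $2R$ passes with probability at least $0.8$.*

**Decoys.** A single hidden path does not give this bound, since the explorer could spend all $M$ tokens below the one live frontier node. We therefore surround the path with decoys. They are generated by a percolation process whose parameters come from the partition behind Proposition 2. Conditioning this process on containing the target leaves a simple likelihood ratio. It shows that the explorer crosses only a constant number of layers per pass, on average.

**Restarting.** Along a long path, the decoys accumulate and make the certificate too large. We therefore restart them in short windows. A combinatorial lemma finds, in every large narrow tree, a window that costs the explorer $\Omega(J)$ passes for some $J$ and reduces the remaining tree by a factor of only $b^{O(J)}$. Chaining these windows gives Proposition 3.

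**Remark (limits of the results).** The constant of Theorem 2 is poor: the proof gives $c=1/180000$, and we have not tried to improve it. The upper bounds are of interest for long identifiers, and they give nothing new for $L=4$. No partition removes the term $W/M$, which can be large for a flat model. Finally, we do not determine the optimum for each trie when $M<L$, or for renormalized scores on tries outside Theorem 2(ii).

## 6 Related work

To our knowledge, Theorems 1 and 2 are the first matching bounds on the number of passes for exact top-$K$ decoding on a given trie.

**Certified and parallel search.** The budget model, the certificate and the skeleton come from Chaudhari (2026). The certificate is a stopping rule of the type of Fagin et al. (2003). The benchmark $O(W/M+L)$ for parallel branch-and-bound is due to Karp and Zhang (1993), in a setting where the tree is not known in advance. Proposition 1 applies the standard count of full and under-filled rounds to blocks. What is new is the partition, which replaces the depth by a logarithm at a constant factor in work. The goal of being optimal on every topology is known as universal optimality (Haeupler et al., 2021).

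**Tree layout.** The closest mathematical work concerns storing a known tree in disk blocks (Clark and Munro, 1996; Gil and Itai, 1999). Demaine et al. (2015) found the worst-case number of block transfers for following one path of a given length in a binary tree. Corollary 1 has the shape of their formula, and the proportional splitting in our Lemma 2 is modeled on their layout. Their bound concerns a single path and the worst tree of a given size. Ours concerns an unknown branching subtree that shares one budget, allows arbitrary degrees, and is matched on each tree against adaptive randomized algorithms.

**Speculative decoding.** Tree attention was used to verify draft trees by Miao et al. (2024). Pankratov and Alistarh (2025) and Pan (2026) show that the number of accepted tokens per pass grows logarithmically with the budget, at rates set by an entropy or a cross-entropy. These results concern one sampled sequence under probabilistic assumptions. They do not address exact lists or certificates.

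**Techniques.** Algorithm 1 is a variant of deferred acceptance (Gale and Shapley, 1962). The change of measure in Lemma 3 is the size-biasing argument of Lyons et al. (1995).

## Impact statement

This work studies the cost of computing a given model's ranking. It may make long identifiers cheaper to serve, and it has no effect on which items that model prefers.

## References

- H. A. Chaudhari. Speculative decoding for Semantic-ID-based generative recommendations. arXiv:2611.32855, 2026.
- D. R. Clark and J. I. Munro. Efficient suffix trees on secondary storage. SODA, 1996.
- N. De Cao, G. Izacard, S. Riedel, and F. Petroni. Autoregressive entity retrieval. ICLR, 2021.
- E. D. Demaine, J. Iacono, and S. Langerman. Worst-case optimal tree layout in external memory. *Algorithmica*, 2015. arXiv:cs/0410048.
- R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *JCSS*, 2003.
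- D. Gale and L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.
- J. Gil and A. Itai. How to pack trees. *J. Algorithms*, 1999.
- B. Haeupler, D. Wajc, and G. Zuzic. Universally-optimal distributed algorithms for known topologies. STOC, 2021.
- Y. Hou et al. Generating long semantic IDs in parallel for recommendation. KDD, 2025.
- V. Jhaveri et al. Efficient wide-beam generative retrieval with model-native trie decoding and shared-context attention. arXiv:2611.22309, 2026.
- R. M. Karp and Y. Zhang. Randomized parallel algorithms for backtrack search and branch-and-bound computation. *JACM*, 1993.
- R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 1995.
- X. Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. ASPLOS, 2024.
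- T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.
- S. Pankratov and D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718, 2025.
- S. Rajput et al. Recommender systems with generative retrieval. NeurIPS, 2023.

## Appendix A. Assumptions and proofs

**Assumptions.** The proofs use the model of Section 2.

- **A1.** The tree $T$ is known to the decoder.
- **A2.** Conditionals are positive and sum to at most one at every node.
- **A3.** A pass reveals the conditionals of the nodes it feeds, and nothing else.

A node counts as its own ancestor and descendant unless we say "strict". We write $T_v$ for the descendants of $v$, and $C_v=C\cap T_v$. A *subtree at $a$* is a connected set with top $a$.

### A.1 The upper bounds

**Proof of Lemma 1.**

(a) *Invariants.* The following hold after every iteration of Algorithm 1.

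- **I1.** If a ticket of grade $i$ has ever been removed from $v$, then $\rho(v)>i$.
- **I2.** If $\rho(v)\ge1$, then the number of tickets of grade at least $\rho(v)-1$ held by $v$ is at least its capacity.
- **I3.** A node $z$ has issued at most one ticket of each grade $0,\dots,\rho(z)$, and no others. Its ticket of grade $\rho(z)$ still exists.

I1 and I3 are immediate from step 2. I2 holds when $\rho(v)$ is raised, because the removed ticket had the smallest grade and $v$ was over capacity. For the same two reasons, it survives every later removal.

Ranks do not increase down the tree. Indeed, a child reaches rank $i+1$ only by removing a ticket of grade $i$, and that ticket was earlier removed from its parent.

(b) *Geometric decay.* Call a rooted subtree $C$ *closed* if it contains the owner of every ticket held by its nodes. Fix a closed $C$, and let
$$n_j=|\{v\in C:\rho(v)\ge j\}|,\qquad m_j=\sum_{i\ge j}n_i.$$
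By I3, the nodes of $C$ own at most $m_j$ tickets of grade at least $j$. By I2 and closedness, $\lambda n_{j+1}\le m_j$.

We claim that $m_{j+1}\le(2/\lambda)m_j$ for all $j\ge0$. This holds for large $j$, and downward induction gives
$$m_{j+1}=n_{j+1}+m_{j+2}\le\frac{m_j}{\lambda}+\frac{m_{j+1}}{2},$$
which is the claim. Let $h$ be the rank of the root. If $h\ge1$, then I2 at the root gives $m_{h-1}\ge M$. Hence
$$|C|=m_0-m_1\ge\frac{m_0}{2}\ge\frac M2\left(\frac\lambda2\right)^{h-1}. \tag{3}$$

(c) *Termination.* The set $T$ is closed at all times, so (3) bounds all ranks by $O(\log N)$. Thus $O(N\log N)$ tickets are issued, and each is removed at most $L$ times.

(d) *Part (i).* At termination, let $z$ lie in a block that meets $H$. The top $u$ of this block lies in $H$. Let $s$ be the ancestor of $z$ that holds its ticket of grade $\rho(z)$. By I1, every strict ancestor of $s$ has rank above $\rho(z)=\rho(u)$. So $s$ is an ancestor of $u$, and $s\in H$. The nodes of $H$ hold at most $M+\lambda|H|$ tickets, which proves (i).

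(e) *Part (ii).* At termination, let $C$ be the intersection of all closed sets, which is closed. Let $S\subseteq C$ be a rooted subtree and let $u\in\partial S\cap C$. Some ticket held in $S$ has its owner in $T_u$. Otherwise $C\setminus T_u$ would be closed, since the strict ancestors of $u$ all lie in $S$.

The sets $T_u$ for $u\in\partial S$ are disjoint, and $S$ holds at most $M+\lambda|S|$ tickets. Thus $C$ is $\lambda$-narrow, and $|C|\le N_\lambda$. A path meets at most $h+1$ blocks, so (3) gives (ii). ∎

**Proof of Proposition 1.** Call a block *relevant* if it meets $H^*$, or equivalently if its top has score at least $\tau$. Ready relevant blocks precede all other ready blocks in the order of step 1. Hence, every pass either feeds $M$ nodes of relevant blocks or completes every relevant block that is ready.

There are at most $B/M$ passes of the first kind. By induction, after $j$ passes of the second kind, every relevant block with fewer than $j$ blocks above it is complete. So after $Y$ such passes $H^*$ is fed. Then $s_K=\tau$, and every frontier node has a smaller score. ∎

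**Proof of Theorem 1.** For $\lambda\ge N$, no ticket moves and $Y_\lambda=1$. So the choice of $\lambda$ in Section 4 is always defined.

Let $\lambda^*$ attain the minimum in $\Psi$, and put $r^*=\lambda^*W/M+Y_{\lambda^*}$. Since $\lambda^*/2\ge\sqrt{\lambda^*}\ge2$, Lemma 1(ii) gives
$$Y_{\lambda^*}\le3+2\log^+_{\lambda^*}(N_{\lambda^*}/M),$$
so $r^*\le3\Psi$.

Let $r<2r^*$ be the first power of two with $r\ge r^*$. In that phase, the decoder picks some $\lambda\le\lambda^*$ with $Y_\lambda\le r$. By Lemma 1(i) and Proposition 1, it finishes within $1+\lambda W/M+Y_\lambda\le3r$ passes. All phases together take fewer than $6r<36\Psi$ passes. ∎

**Proof of Corollary 1.** Put $y=xM/W$. If $y\le16$, take $\lambda=4$. Otherwise, take a power of two in $[\sqrt y,2\sqrt y)$. Then $\lambda W/M\le2x/\sqrt y$ and $\log^+_\lambda(N_\lambda/M)\le2x/\log_2y$. This proves the upper bound.

If nodes have at most five children, then $|\partial S|\le4|S|+1$, so $N_\lambda=N$ for all $\lambda\ge4$. Every $\lambda$ has $\lambda W/M\ge W/M$. If $\lambda\ge2+y$, then $\lambda W/M\ge x$. Otherwise, $2+\log^+_\lambda(N/M)\ge x/\log_2(2+y)$. ∎

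The next lemma serves both Proposition 2 and the lower bound.

**Lemma 2 (weighted blocks).** *Let $\nu$ be a probability distribution on the nodes of a rooted tree $X$, with $\nu_v:=\nu(X_v)>0$ for all $v$. Let $m\ge1$ and $b\ge2$. There is a level function $\ell:X\to\{0,1,\dots\}$, non-decreasing down the tree, with the following properties. Take as blocks the maximal connected sets of equal level. For a top $u$, put*
$$\sigma(u)=m\,b^{\ell(u)}\nu_u,\qquad A(u)=\{u\}\cup\{\text{ancestors of $u$ of level }\ell(u)-1\}.$$

*(i) The block with top $u$ has at most $\sigma(u)$ nodes.*

*(ii) Every set $U$ of tops of positive level satisfies $\sum_{u\in U}\sigma(u)\le2b\,\big|\bigcup_{u\in U}A(u)\big|$.*

*(iii) If $m>1$, the root has level $0$.*

**Proof.** We proceed in generations $j=0,1,\dots$. The only source of generation $0$ is the root. A source $u$ of generation $j$ receives, for each $z\in X_u$, an amount $m\,b^j\nu(z)$ of flow addressed to $z$.

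- A node that receives a total flow $f>1$ gets level $j$. It keeps a fraction $1/f$ of each amount, so one unit in all. It forwards the rest toward the addressees and drops what is addressed to itself.
- A node that receives a total flow $f\le1$ keeps all of it and becomes a source of generation $j+1$.

Since all $\nu_v$ are positive, every node eventually gets a level. The tops of level $j$ are sources of generation $j$. Part (iii) is immediate. Part (i) holds because each node of the block keeps one of the $\sigma(u)$ units received by $u$.

For (ii), let $u$ be a top of level $j\ge1$. In generation $j-1$, the flow addressed to $X_u$ amounts to $\sigma(u)/b$, and all of it is kept by nodes of $A(u)$. Tops of equal level have disjoint sets of descendants, so no flow is counted twice. A node $v$ keeps at most one unit per generation. It is counted only in generation $\ell(v)$, as a strict ancestor, and in generation $\ell(v)-1$, as a top. This gives (ii). ∎

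**Proof of Proposition 2.** Apply Lemma 2 with $X=T$, $m=M$, $b=\lambda$, and $\nu(z)$ equal to the draft probability of the items attached to $z$. The block of level $0$, if there is one, has at most $M$ nodes. For a top $u\in H^*$, we have $A(u)\subseteq H^*$. So the other blocks that meet $H^*$ have at most $2\lambda|H^*|$ nodes in total.

Part (ii) with $U=\{u\}$ gives $M\lambda^{\ell(u)}q(u)\le2\lambda L$. Hence, all levels in $H^*$ are at most $1+\log^+_\lambda(2L/(Mq_{\min}))$. Proposition 1 completes the proof. ∎

### A.2 The hard hidden subtree

Throughout this part, $M\ge L$, the rooted subtree $C$ is $\lambda$-narrow of size $N_\lambda$, and
$$b=2^{14}\lambda,\qquad k=\lceil M/b^2\rceil.$$
Let $S\subseteq C$ be a subtree at any node. Adding the path from the root to $S$ and applying (1) gives
$$|\{u\in C\setminus S:\text{ the parent of $u$ is in }S\}|\le M+\lambda(|S|+M). \tag{4}$$

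It suffices to treat deterministic explorers, since we may fix the coins of a randomized one. We let the explorer continue until it has fed all of $T$, and we write $t(v)$ for the pass that feeds $v$.

For an integer $J\ge1$, a distribution $\nu$ on $C_a$ is a *$J$-spread at $a$* if:

- **S1.** $\nu(S)\le|S|/(Mb^J)$ for every subtree $S$ at $a$;
- **S2.** in case $J\ge100$, we have $M\ge b^7$, and $\nu$ is supported within distance $2k$ of $a$.

A $J$-spread is also a $J'$-spread for $1\le J'\le J$.

**Lemma 3 (hiding one target).** *Let $\nu$ be a $J$-spread at $a$. There is a random pair $(z,D)$, with $z\sim\nu$, $D\subseteq T_a\setminus T_z$ and $\mathbb E|D|\le14MJ/b$, such that $D$ and the path from $a$ to $z$ together form a subtree at $a$, and the following holds. Suppose that $H$ is fixed outside $T_a$, and that inside $T_a$ it consists of this subtree and any strict descendants of $z$. Then every explorer satisfies*
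$$\Pr\big[t(z)-t(a)\ge J/200\big]\ge0.9.$$

**Proof.** The nodes fed up to and including pass $t(a)$ do not depend on $(z,D)$. If $J<100$, take $D=\emptyset$. By S1, pass $t(a)$ feeds $z$ with probability at most $1/b$, and we are done.

Now let $J\ge100$, so that $2\le k\le2M/b^2$. Let $X$ be the union of the paths from $a$ to the support of $\nu$. Apply Lemma 2 to $X$ with $m=k$. Then $\ell(a)=0$.

(a) *The decoys.* Give each $v\in X\setminus\{a\}$ an independent coin that shows heads with probability $b^{\ell(\mathrm{parent}(v))-\ell(v)}$. Call this law $\Pr_0$. Under the *planted* law $\Pr$, we also draw $z\sim\nu$ and turn all coins on the path to $z$ to heads. A node of $X$ is *alive* if its level is below $J$ and all coins on its path from $a$, including its own, show heads. Let $D$ be the set of alive nodes outside $T_z$.

(b) *Their number.* Write $u\wedge z$ for the deepest common ancestor. Coins inside a block, other than at its top, always show heads. So, given $z$, a block with top $u$ and level $j<J$ is alive with probability $b^{\ell(u\wedge z)-j}$. By Lemma 2(i), the expected number of alive nodes of level $j$ is at most
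$$k\sum_{u\text{ top of level }j}\nu_u\,b^{\ell(u\wedge z)}\ \le\ k\,\mathbb E_{z'\sim\nu}\,b^{\ell(z'\wedge z)}\ \le\sum_{u\text{ top on the path to }z}\sigma(u).$$
This path has at most $2k+1$ nodes. By Lemma 2(ii), the last sum is at most $k+2b(2k+1)\le7bk$. Hence $\mathbb E|D|\le7bkJ\le14MJ/b$.

(c) *The target has a high level.* By Lemma 2(i), each level $j$ has at most $kb^j$ nodes. The nodes of level below $J$ thus form a subtree at $a$ of size at most $kb^J/(b-1)$. By S1,
$$\Pr[\ell(z)<J]\le\frac1{b-1}.$$

(d) *An auxiliary run.* Number the passes so that $t(a)=1$. Run the explorer, but tell it that a node of $T_a$ is in $H$ exactly when that node is alive. This run depends only on the coins, so it is defined under both laws.

Let $G_0=\{a\}$. Let $G_i$ consist of $a$ and the children in $X$ of the nodes of $X$ fed in the first $i$ passes. Each $G_i$ is a subtree at $a$, and it is determined by the coins on $G_{i-1}$. By (4), for $r\ge1$ and for all values of the coins,
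$$|G_r|\le rM+M+\lambda(r+1)M\le b\,rM. \tag{5}$$
Let $y_i(z)$ be the deepest ancestor of $z$ in $G_i$, and put $\Delta_i(z)=\ell(y_i(z))-\ell(y_{i-1}(z))$.

(e) *Large jumps are rare.* Fix $i\ge1$ and $s\ge2$. Consider the history that consists of $G_{i-1}$ and its coins. Given $z$, its planted probability is at most $b^{\ell(y_{i-1}(z))}$ times its probability under $\Pr_0$. Indeed, the two laws differ only in the coins on the path to $y_{i-1}(z)$, and these all show heads with $\Pr_0$-probability $b^{-\ell(y_{i-1}(z))}$. Hence
$$\Pr[\Delta_i(z)\ge s]\le\mathbb E_0\sum_{z:\,\Delta_i(z)\ge s}\nu(z)\,b^{\ell(y_{i-1}(z))}.$$

For each $z$ in this sum, let $u$ be the top of the block of $y_i(z)$. Let $U$ be the set of these tops. We have $\ell(y_{i-1}(z))\le\ell(u)-s$. The nodes of $A(u)$ are ancestors of $y_i(z)$ whose level exceeds that of $y_{i-1}(z)$, so they lie in $G_i\setminus G_{i-1}$. Grouping the sum by $u$ and using Lemma 2(ii), we obtain
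$$\Pr[\Delta_i(z)\ge s]\le\frac{b^{-s}}{k}\,\mathbb E_0\sum_{u\in U}\sigma(u)\le\frac{2b^{1-s}}{k}\,\mathbb E_0|G_i\setminus G_{i-1}|.$$
Sum over $i\le r$ and $s\ge5$, and use (5) and $M/k\le b^2$. This gives
$$\mathbb E\,\ell(y_r(z))\le4r+2r\sum_{s\ge5}b^{4-s}\le5r.$$

(f) *Conclusion.* Take $r=\lfloor J/100\rfloor\ge J/200$. By (c) and Markov's inequality, we have $\ell(y_r(z))<J\le\ell(z)$ with probability at least $1-\frac1{20}-\frac1{b-1}\ge0.9$.

On this event, the auxiliary answers and the true answers differ only at descendants of $z$ and at ancestors of $z$ of level at least $J$. The auxiliary run receives none of these answers in its first $r$ passes. So the true run coincides with it during these passes and does not feed $z$. Thus $t(z)-t(a)\ge r$. ∎

It remains to find spreads that leave a large tree below their targets. Put
$$w(v)=|C_v|,\qquad \varphi(v)=\log_b^+\big(w(v)/M\big).$$

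**Lemma 4 (finding a spread).** *If $\varphi(v)\ge28$, then there are $a\in C_v$, an integer $J\ge1$, and a $J$-spread at $a$ whose support consists of nodes $z$ with $\varphi(z)\ge\varphi(v)-28J$.*

**Proof.** We use the following fact.

**(P)** Let $n_0\ge2$ be an integer. If nonnegative numbers have sum at least $s>0$ and each is at most $s/(2n_0)$, then for some $n>n_0$, at least $n$ of them are at least $s/n^2$.

Otherwise, sorting them would bound their sum by $s/2+s\sum_{n>n_0}n^{-2}<s$.

Write $w=w(v)$, and call $w(u)$ the weight of $u$. Let $V=\{u\in C_v:w(u)\ge w/b^9\}$, which is a subtree at $v$.

*Case 1: $|V|\ge bM$.* Take $a=v$, $J=1$, and the uniform distribution on $V$.

From now on, $|V|<bM$. By (4), at most $M+\lambda(b+1)M\le b^2M/2$ nodes of $C\setminus V$ have their parent in $V$. Each has weight below $w/b^9$. Since $|V|\le w/2$, we get $w\le w/2+Mw/(2b^7)$, and hence $M\ge b^7$. Put
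$$J_0=\lceil\varphi(v)/28\rceil,\qquad Q=Mb^{J_0}.$$

*Case 2: some $a\in C_v$ has at least $Q$ descendants in $C$ within distance $2k$.* Take $J=J_0$ and the uniform distribution on these descendants. The condition on $\varphi(z)$ holds because $\varphi(v)-28J_0\le0$.

*Case 3: neither case applies.* Since $4J_0+7\le\varphi(v)/7+11\le\varphi(v)$, we have
$$w\ge Q\,b^{3J_0+7}. \tag{6}$$

(a) *Marked nodes.* Choose a residue modulo $k$ such that at most $|V|/k\le b^3$ nodes of $V$ have a distance from $v$ with that residue. Mark $v$ and all nodes of $C_v$ whose distance from $v$ has that residue. Then $V$ contains at most $2b^3$ marked nodes.

The *successors* of a marked node are its nearest marked strict descendants. They are at distance at most $k$ from it, and at distance exactly $k$ unless it is $v$. Call a successor *large* if its weight is at least $k$. For a marked node $a$, each node of $C_a$ is a descendant of a large successor or lies within distance $2k$ of $a$. Fewer than $Q$ nodes are of the second kind.

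A *fan of width $n$* is a set of $n\ge b^4$ large successors of one marked node, each of weight at least $w/n^3$.

(b) *A fan exists.* Assign each node of $C_v$ to its deepest marked ancestor in $V$. Some marked $a\in V$ is assigned at least $w/(2b^3)$ nodes. Its large successors outside $V$ therefore have total weight at least $w/(2b^3)-Q\ge w/b^4$. Each has weight below $w/b^9$. Fact (P) with $s=w/b^4$ and $n_0=b^4$ gives $n>b^4$ of them, each of weight at least $w/(b^4n^2)\ge w/n^3$.

(c) *The widest fan can be extended.* Take a fan of maximum width $n$, below the marked node $a$. Each member has at least $k$ descendants within distance $k-1$. So $nk<Q$, which gives $n<b^{J_0+2}$. By (6), $Q\le w/(2n^3)$.

We claim that each member $u$ has a successor $z_u$ of weight at least $w/n^7$. The large successors of $u$ have total weight at least $w/n^3-Q\ge w/(2n^3)$. If the claim failed, each would have weight below $w/n^7\le w/(8n^6)$. Fact (P) with $s=w/(2n^3)$ and $n_0=2n^3$ would then give $n'>2n^3$ of them, each of weight at least $w/(2n^3n'^2)\ge w/n'^3$. This would be a wider fan, a contradiction.

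(d) *The spread.* Let $\nu$ be uniform on the $n$ nodes $z_u$, and put $J=\lfloor\log_bn\rfloor-2\ge2$. These nodes lie within distance $2k$ of $a$, so S2 holds.

The paths from $u$ to $z_u$ are disjoint and have length $k$. So a subtree $S$ at $a$ contains at most $|S|/k$ of the nodes $z_u$. Since $nk\ge nM/b^2\ge Mb^J$, S1 holds. Finally, $n<b^{J+3}\le b^{4J}$, so $w(z_u)\ge w/b^{28J}$. ∎

**Proof of Proposition 3.**

(a) *The chain.* Start at the root $v_0$ with a quota of $800R$. While the quota is positive, apply Lemma 4 at $v_i$ to obtain a $J_i$-spread at a node $a_i$. If $J_i$ exceeds the remaining quota, lower it to that quota. Draw $(v_{i+1},D_i)$ from Lemma 3 with fresh randomness, and subtract $J_i$ from the quota.

By induction, $\varphi(v_i)$ is at least 28 times the remaining quota, so Lemma 4 always applies. At the end, $\sum_iJ_i=800R$. Let $z^*$ be a leaf of $T$ below the last target, chosen by a fixed rule. Let $H$ be the union of the path to $z^*$ and all the sets $D_i$.

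(b) *Its size.* We have
$$\mathbb E\sum_i|D_i|\le\frac{14M\cdot800R}{b}\le\frac{RM}{\lambda}.$$

(c) *The number of passes.* Condition on the stages before $i$. They determine $a_i$, $J_i$, and the part of $H$ outside $T_{a_i}$. Their decoys avoid $T_{a_i}$, and later stages add only nodes of $T_{v_{i+1}}$. So Lemma 3 applies.

Call stage $i$ *fast* if $t(v_{i+1})-t(a_i)<J_i/200$. This has conditional probability at most $0.1$, so the sum of $J_i$ over fast stages has expectation at most $80R$. By Markov's inequality, it is at most $400R$ with probability at least $0.8$. Since $t(a_i)\ge t(v_i)$, on this event
$$t(z^*)\ge1+\frac{400R}{200}>2R.$$
∎

### A.3 From hidden subtrees to models

**Proof of Theorem 2.**

*Step 1: masked models.* Let $d$ be the largest number of options at a node. Take a rooted subtree $H$ and a leaf $z^*\in H$ of $T$, and fix an item $e^*$ of $z^*$. Give the conditional $1/(2d)$ to $e^*$ and to every non-root node of $H$. Give the conditional $(2d)^{-L-1}$ to every other option.

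Then $p(e^*)\ge(2d)^{-L}$. All other items, and all nodes outside $H$, have a smaller score. So for $K=1$ the answer is $e^*$, and the certificate size is at most $|H|$. Until $z^*$ is fed, a pass reveals only which children of the fed nodes are in $H$.

*Step 2: in case (i), $R\ge W/(4M)$.* Add root-to-leaf paths one at a time to build a rooted subtree $H$ with $W-L<|H|\le W$. Choose $z^*$ among the ends of these paths, with probability proportional to the number of new nodes that its path added.

Fix the coins of the decoder, and run it on the model for $H$ with no distinguished item. Let $F$ consist of the nodes that it feeds and the path to the item that it returns. Then $F$ is closed under ancestors, has at most $RM+L$ nodes, and does not depend on $z^*$. The decoder can succeed only if $z^*\in F$, which has probability at most $|F|/|H|$.

Hence $RM+L\ge\frac23(W-L)$. Since $W\ge4L$, this gives $RM\ge W/4$. In particular, $R\ge1$.

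*Step 3: the sequential term in case (i).* Let $\lambda$ be the power of two with
$$\frac{16RM}{W}\le\lambda<\frac{32RM}{W}.$$
By Step 2, $\lambda\ge4$. Suppose that $\log_b(N_\lambda/M)\ge22400R$, and draw $(H,z^*)$ from Proposition 3. In expectation, at most $W/16$ nodes of $H$ lie off the path to $z^*$. That path has at most $W/4$ nodes. By Markov's inequality, $|H|\le W$ with probability at least $11/12$.

An explorer can simulate the decoder on the model of Step 1 until $z^*$ is fed. It can then feed the path to the returned item in one more pass, because $L\le M$. This explorer feeds $z^*$ within $R+1\le2R$ passes with probability at least $\frac23\cdot\frac{11}{12}>0.2$. That contradicts Proposition 3.

Hence $\log_b(N_\lambda/M)<22400R$. Since $b\le\lambda^8$,
$$\Psi\le1+32R+8\cdot22400R\le180000R.$$

*Step 4: renormalized models.* In case (ii), choose one item at each node and call it the *sink* of that node. Number all the other options in the tree $1,\dots,n$, and put $\alpha_i=2^{i+1}$ and $\Lambda=2^{n+2}$. Given a rooted subtree $H$, give option $i$ the conditional $2^{-\alpha_i}$ if it is a node of $H$, and $2^{-\alpha_i-\Lambda}$ otherwise. Each sink receives the remaining probability at its node, which exceeds $1/2$. Take $K=W$. This request has three properties.

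(a) *A pass reveals only which children of the fed nodes are in $H$.* This is clear from the construction.

(b) *The certificate size is at most $W$.* The subset sums of the $\alpha_i$ are distinct and below $\Lambda$, so the node scores are distinct powers of two. If $W+1$ nodes had score at least $\tau$, then $W$ of them would have score at least $2\tau$. Their sinks would be $K$ items of score above $\tau$, which is impossible.

(c) *If $|H|\le W$, the list is not certified before all of $H$ is fed.* Since $\sum_i\alpha_i=\Lambda-4$, the nodes of $H$ and their sinks have scores above $2^{-\Lambda}$. All other items have scores at most $2^{-\Lambda}$. While a node of $H$ is unfed, fewer than $K$ sinks of $H$ are scored, so $s_K\le2^{-\Lambda}$. At the same time, the frontier contains a node of $H$.

Taking any $H$ with $|H|=W$ gives $R\ge W/M$ by (b) and (c). Now choose $\lambda$ as in Step 3. By (a), the decoder is itself an explorer. By (c), it feeds $z^*$ with probability at least $2/3$ whenever $|H|\le W$. The argument of Step 3 therefore applies and gives $\Psi\le180000R$. ∎
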